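\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Truncation Is Optimal for\\ Memory-Bounded Hypergraph Clustering}
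\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many hypergraph clustering methods truncate the likelihood at degree two and keep only the pairwise similarity matrix. We prove that no algorithm with subcubic memory has a better recovery threshold than this matrix allows. More generally, consider the $d$-uniform hypergraph stochastic block model with $k$ communities and Gaussian weights, and let $2\le r<d$. An algorithm whose number of passes times bits of memory is $o(n^{r+1})$ cannot beat random guessing below the threshold of the degree-$r$ truncated likelihood. One pass and $O(n^r\log n)$ bits suffice above that threshold. At budget $o(n^2)$ the sharp threshold is the Kesten--Stigum bound. The lower bounds are unconditional and allow unlimited computation. For large $k$ all of these thresholds are distinct.
\end{abstract}

\section{Introduction}
A weighted $d$-uniform hypergraph on $n$ nodes has $\binom nd$ weights, often far too many to store. Many clustering methods therefore begin by replacing it with its \emph{similarity matrix}, which records the total weight of the edges through each pair of nodes. Kim, Bandeira and Goemans \cite{KBG17,KBG18} and Lee, Kim and Chung \cite{LKC} derive this step by truncating the log-likelihood at degree two. The latter authors prove a general recovery guarantee for the resulting convex relaxation, \textsf{CRTMLE}, and leave its converse open.

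Truncation discards information, so one may ask whether a different summary of comparable size would do better. Gaudio and Joshi \cite{GJ} motivate the similarity matrix by asking how a hypergraph can be stored compactly while its communities remain recoverable. Cole and Zhu \cite{CZ} suspect that improving on known guarantees requires working with the adjacency tensor. An algorithm has many other options: it can use nonlinear statistics, choose them adaptively, and read the data many times.

In this paper we show that none of these options lowers the recovery threshold until the budget is large enough to store the next term of the likelihood.

\subsection{Main Contributions}
We consider the block model with Gaussian weights and fixed $d$ and $k$. The signal-to-noise ratio $\lambda$ is normalized so that the Kesten--Stigum (KS) bound is $\lambda_1=1$. For $2\le r\le d$, let $\lambda_r$ be the threshold for weak recovery from the $r$-wise analogue of the similarity matrix. Thus $\lambda_d$ is the information-theoretic threshold. Call the number of passes times the number of bits of memory the \emph{budget} of an algorithm.

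Our main result (Theorem~\ref{thm:main}) is that, for $1\le r<d$,
\begin{equation}\label{eq:intro}
n^r\log^2 n\ \ll\ \text{budget}\ \ll\ n^{r+1}
\quad\Longrightarrow\quad
\text{the recovery threshold is exactly }\lambda_r .
\end{equation}
We also show that $\lambda_r=\Theta(k^{1-r}\log k)$ for $r\ge2$ (Theorem~\ref{thm:loc}). For large $k$, the interval between the information-theoretic threshold and the KS bound therefore splits into $d-1$ phases, each costing a factor of about $n$ more than the one above it.

The converse is a communication lower bound for a constant number of players and any number of rounds. Its technical core is a way to rewrite an arbitrary protocol on Gaussian data so that its likelihood is dominated by that of a few linear measurements.

Sections~\ref{sec:setup} and~\ref{sec:alg} give the model and the algorithm. Section~\ref{sec:main} states the results, Section~\ref{sec:ext} treats unweighted hypergraphs, and Section~\ref{sec:proof} proves the converse. The remaining proofs are in the appendices.

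\subsection{Related Works}
\subsubsection{Clustering from the similarity matrix}
Recovery guarantees based on pairwise aggregation appear in \cite{KBG17,KBG18,ALS,CZ,LKC,GJ,AV}. These works analyze particular estimators or take the similarity matrix as the observation. They do not compare it with all other summaries of the data.

\subsubsection{Computational limits}
The KS bound is conjectured to be the limit of efficient weak recovery for a fixed number of communities \cite{DKMZ,ACKZ}. Evidence for this and related barriers comes from low-degree polynomials \cite{HS}, first-order methods \cite{CMW}, matrix--vector queries \cite{SER}, and reductions from hypergraphic planted clique \cite{LZ}. Each of these restricts the operations of the algorithm or relies on a hardness assumption.

\subsubsection{Memory lower bounds}
The closest earlier work is that of Dudeja and Hsu \cite{DH}. For order-$j$ tensor PCA from $N$ noisy samples, they bound the product of $N$ and the budget from below, by about $n^{\lceil (j+1)/2\rceil}$ for symmetric signals and $n^j$ for asymmetric ones. Since $N\gtrsim n$ is necessary, this gives at most $n^{j-1}$ for the budget. That is too small to separate order $j$ from order $j-1$, as \eqref{eq:intro} requires. Recent trade-offs for planted bicliques, non-Gaussian component analysis and constraint satisfaction \cite{GHPS,Ved,FMW} concern other models and do not give the thresholds in \eqref{eq:intro}.

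\subsubsection{Techniques}
We adapt the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{GPW} to Gaussian space. Stopping before the likelihood ratio becomes large is an idea of \cite{Raz,SER}. Our free-energy estimate is of Thouless--Anderson--Palmer type \cite{TAP} and uses Subag's device of many nearly orthogonal replicas \cite{Sub}. Decorrelation by a weak Gaussian observation is due to Eldan \cite{Eld}. Theorem~\ref{thm:loc} is a standard moment computation in the style of \cite{BMVVX}.

\subsection{Notations}
For vectors and tensors, $\|\cdot\|$ is the Euclidean norm. We write $\|\cdot\|_{\rm inj}$ for the injective norm and $\|\cdot\|_*$ for its dual, the nuclear norm. If $Z$ is a tensor on some of the modes of $X$, then $X(Z)$ is their contraction. $P_{\cK}$ is the orthogonal projection onto $\cK$, and $v_S$ is the restriction of $v$ to $S$. We use the Gibbs variational principle and one of its consequences:
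\begin{equation}\label{eq:gibbs}
\log\E_pe^f=\max_\mu\{\E_\mu f-\KL(\mu\|p)\},\qquad
\mu(E)\log\frac1{p(E)}\le\KL(\mu\|p)+\log2 .
\end{equation}
In particular, two models ``signal plus standard Gaussian noise'' whose signals differ by $O(1)$ in mean square are \emph{contiguous}: the same events have vanishing probability in both.

\section{Problem Setup}\label{sec:setup}
Fix $d,k\ge2$ and let $\mathcal E=\binom{[n]}d$. For a partition $z\in[k]^n$, put $T_e(z)=1$ if $z$ is constant on $e$, and $T_e(z)=0$ otherwise.

\begin{defi}[Gaussian $d$\textsf{-WHSBM}]
Draw $z^*$ uniformly from $[k]^n$. Given $z^*$, the weights $(W_e)_{e\in\mathcal E}$ are independent Gaussians with variance $\sigma_n^2$. Their mean is $p_n$ if $T_e(z^*)=1$ and $q_n<p_n$ otherwise. The parameters are known, and
\begin{equation}\label{eq:snr}
\lambda=\frac{n^{d-1}(p_n-q_n)^2}{(d-2)!\,k^{2d-2}\sigma_n^2}
\end{equation}
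is held fixed as $n\to\infty$.
\end{defi}
An increasing bijection $\R\to(0,1)$ turns this into an instance of the weighted model of \cite{ALS,LKC}. We rescale and shift so that $W_e=\Delta(T_e(z^*)-k^{1-d})+N(0,1)$, where $\Delta=(p_n-q_n)/\sigma_n$.

\medskip\noindent\textbf{Recovery.} The advantage of an estimator $\hat z$ is
\[
\adv(\hat z)=\max_{\pi\in\mathcal S_k}\frac1n\big|\{i:\pi(\hat z_i)=z_i^*\}\big|-\frac1k\ \ge 0 .
\]
It achieves \emph{weak recovery} if $\limsup_n\E[\adv(\hat z)]>0$.

\begin{defi}[Similarity tensors]
The $r$th similarity tensor has entries $\bA^{(r)}_I=\sum_{e\supseteq I}W_e$ for $I\in\binom{[n]}r$. For $2\le r\le d$, let $\lambda_r$ be the infimum of those $\lambda$ for which some randomized function of $\bA^{(r)}$ achieves weak recovery. Put $\lambda_1=1$.
\end{defi}
Since $\bA^{(r)}$ determines $\bA^{(r-1)}$, we have $\lambda_d\le\dots\le\lambda_2$. A spectral method gives $\lambda_2\le1$ (Appendix~\ref{app:ach}).

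\medskip\noindent\textbf{Algorithms.} A \emph{streaming algorithm} makes $\mathsf R$ passes over the weights in lexicographic order and keeps $\mathsf S$ bits between consecutive weights. Its update and output maps are arbitrary measurable functions. They may depend on the position in the stream and on free random bits. Its budget is $\mathsf{RS}$.

For the distributed version, split $[n]$ into consecutive groups $\Gamma_1,\dots,\Gamma_M$ whose sizes differ by at most one. Player $t$ holds the weights of the edges whose smallest node lies in $\Gamma_t$. In an \emph{$M$-player protocol}, the players write bits on a public board, which determines the next speaker and the final output. For every $M$, a streaming algorithm yields such a protocol with $M\mathsf{RS}$ bits, since each player can post the memory state at the end of her segment.

\section{Algorithm Description}\label{sec:alg}
We expand $T_e(z)$ in centered indicators and keep the terms of degree at most $r$:
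\[
T_e^{(r)}(z)=\sum_{a=1}^k\ \sum_{I\subseteq e,\ 2\le|I|\le r}k^{|I|-d}\prod_{i\in I}\Big(\mathbf 1\{z_i=a\}-\frac1k\Big).
\]
The degree-one terms cancel, so $T^{(d)}_e=T_e-k^{1-d}$. The truncated log-likelihood
\begin{equation}\label{eq:trunc}
L_r(z)=\Delta\sum_eW_eT_e^{(r)}(z)-\frac{\Delta^2}2\sum_eT_e^{(r)}(z)^2
\end{equation}
depends on the data only through $\bA^{(r)}$. For $r=2$ it is a centered form of the objective in \cite{LKC}.

\begin{algorithm}[h]
\caption{Clustering by degree-$r$ truncation}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Data}: the stream of weights and a level $r$.
\STATE If $r\ge2$, accumulate $\bA^{(r)}$ with $O(\log n)$ bits per entry. Draw $\hat z$ with probability proportional to $e^{L_r(z)}$.
\STATE If $r=1$, run $O(\log n)$ power iterations for the top eigenvector of $\bA^{(2)}$ on $\mathbf 1^\perp$, one per pass. Round the result to a partition $\hat z$.
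\STATE \textbf{Output}: $\hat z$.
\end{algorithmic}
\end{algorithm}

Step 2 may take exponential time. Appendix~\ref{app:ach} specifies the precision and the rounding.

\section{Main Results}\label{sec:main}
\subsection{Optimality of Truncation}
\begin{thm}[Sharp memory thresholds]\label{thm:main}
Let $1\le r\le d-1$.
\begin{enumerate}
\item If $\lambda>\lambda_r$, Algorithm~\ref{alg} achieves weak recovery with $O(n^r\log n)$ bits of memory. It uses one pass if $r\ge2$ and $O(\log n)$ passes if $r=1$.
\item If $\lambda<\lambda_r$, every streaming algorithm with $\mathsf{RS}=o(n^{r+1})$ satisfies $\adv(\hat z)\to0$ in probability.
\end{enumerate}
\end{thm}
Part 2 follows at once from the next theorem.

\begin{thm}[Communication lower bound]\label{thm:comm}
Let $1\le r\le d-1$, $0<\lambda<\lambda_r$ and $\alpha>0$. There is a constant $M$ such that every randomized $M$-player protocol with $o(n^{r+1})$ bits satisfies $\Pr\{\adv(\hat z)\ge\alpha\}\to0$.
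\end{thm}

\begin{thm}[Location of the thresholds]\label{thm:loc}
For $2\le r\le d$, let $f_r(t)=\sum_{j=2}^r\binom djt^j$. Then
\[
\frac{d(d-1)(k\log k-k+1)}{f_r(k-1)}\ \le\ \lambda_r\ \le\ \bar\lambda_r:=\frac{2d(d-1)\,k\log k}{f_r(k-1)+(k-1)f_r(-1)} .
\]
In particular, $\lambda_r=\Theta(k^{1-r}\log k)$ for fixed $d$, and $\lambda_d<\dots<\lambda_2<\lambda_1$ for all large $k$.
\end{thm}

\subsection{Comparison with Literature}
\begin{rmk}[The similarity matrix]
For $r=2$, the class in Theorem~\ref{thm:main} contains \textsf{CRTMLE} and every other method based on the similarity matrix. It also allows $o(n^2/\log n)$ further passes of tensor power iteration or local refinement on the untruncated weights. These passes may improve the accuracy above $\lambda_2$, but they cannot lower the threshold.
\end{rmk}

\begin{rmk}[The KS bound]
For equal communities and $p_n,\sigma_n=\Theta(1)$, the exact recovery condition of \cite{LKC} reads $\lambda\gtrsim1+(\log n)/k$. The case $r=1$ shows that its first term is necessary for subquadratic budgets, with sharp constant $1$. This includes weighted graphs ($d=2$).
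\end{rmk}

\begin{rmk}[An example]
For $d=3$ and $k\ge11$, Theorem~\ref{thm:loc} gives $\lambda_3<\lambda_2<1$. Up to logarithmic factors, the optimal budget is at most $n$ for $\lambda>1$, equals $n^2$ on $(\lambda_2,1)$, and equals $n^3$ on $(\lambda_3,\lambda_2)$. In the last phase it is as large as the number of edges.
\end{rmk}

\section{Model Extensions}\label{sec:ext}
For unweighted hypergraphs we obtain the same hierarchy, with the thresholds located up to a constant factor.

\begin{cor}[Unweighted hypergraphs]\label{cor}
Let the weights be Bernoulli with means $p_n$ and $q_n=1/2$, and define $\lambda$ by \eqref{eq:snr} with $\sigma_n^2=1/4$. Let $1\le r<d$. If $\lambda<\frac2\pi\lambda_r$, no streaming algorithm with budget $o(n^{r+1})$ achieves weak recovery. If $r\ge2$ and $\lambda>\bar\lambda_r$, one pass and $O(n^r\log n)$ bits suffice.
\end{cor}

All results also hold when the nodes arrive one at a time, each with its edges to earlier nodes. In the proof, an edge is then assigned to the group of its largest node.

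\section{Proof of Main Result}\label{sec:proof}
We prove Theorem~\ref{thm:comm}. We follow the log-likelihood ratio $\ell$ of the board between the true model and the model whose signal is truncated at degree $r$. No single player can move $\ell$ by more than $\varepsilon n$. We show that $\ell$ never enters $[\varepsilon n,2\varepsilon n]$. With little communication, such a value would force a nonzero mean on the labels. A large mean is excluded by $\lambda<\lambda_r$, and a small one by $\lambda<1$. Hence $\ell$ stays small, and the failure of recovery in the truncated model carries over.

Constants named $C$ or $C_0$ depend only on $(d,k,\lambda)$ and \emph{never on $M$}. The symbols $O(\cdot)$, $o(\cdot)$ and $\Omega(\cdot)$ may depend on all fixed parameters and are uniform over boards. By fixing the random bits, we may assume that the protocol is deterministic. Choose $\delta=\delta_n\to0$ with $\delta\ge n^{-1/10}$ such that it uses at most $B=\delta^3n^{r+1}$ bits.

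\subsection{Tensor Representation}
Let $u=\mathbf 1/\sqrt n$ and define $\beta>0$ by $\lambda=d(d-1)\beta^2k^{2-2d}$. For $v=(v_1,\dots,v_k)\in(\R^n)^k$, put
\[
\theta_j(v)=\beta\sqrt n\,k^{j-d}\sum_{a=1}^k\ \sum_{I\subseteq[d],\,|I|=j}v_a^{\otimes I}\otimes u^{\otimes I^c},\qquad\theta=\sum_{j=2}^d\theta_j=\theta_{\le r}+\theta_{>r}.
\]
Thus $\theta_{\le1}=0$. Let $x_a(z)=(\mathbf 1_{\{i:z_i=a\}}-\mathbf 1/k)/\sqrt n$, and let $G$ be a standard Gaussian tensor on $[n]^d$. Summing the entries of $\theta(x(z^*))+G$ over the orderings of $e$ and dividing by $\sqrt{d!}$ reproduces the weights $W_e$. We may therefore give player $t$ all entries of this tensor whose smallest index lies in $\Gamma_t$.

Let $U_g$ be the space of vectors supported on $\Gamma_g$ with sum zero, and let $U=\bigoplus_gU_g$. Write $v^g=v_{\Gamma_g}$ and $w_g=|\Gamma_g|/n$. Put $s_a(z)=P_Ux_a(z)$. Then $\|s\|\le1$, $\sum_as_a=0$, and all entries of $s$ are at most $n^{-1/2}$ in absolute value. For uniform $z$ we have $\E\|x-s\|^2=O(1/n)$. Hence $\cZ=\{z:\|x-s\|\le n^{-1/4}\}$ has probability $1-o(1)$.

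We use three laws for $(z,Y)$, with $z$ uniform in each:
\[
\PP:\ Y=\theta(s)+G,\qquad\PP^0:\ Y=\theta_{\le r}(s)+G,\qquad\QQ:\ Y=G .
\]
Since $\E\|\theta(x)-\theta(s)\|^2=O(1)$, it suffices by contiguity to prove the theorem under $\PP$. By Cauchy--Schwarz, an event of $\QQ$-probability $e^{-\omega(n)}$ has $\PP^0$-probability $e^{-\omega(n)}$.

A \emph{cell} $c$ consists of a set $I\subseteq[d]$ and groups $g_1,\dots,g_d$. Its \emph{order} is $|I|$. We identify it with the subspace
\[
\bigotimes_{i\in I}U_{g_i}\otimes\bigotimes_{i\notin I}\R\mathbf 1_{\Gamma_{g_i}}\ \cong\ \bigotimes_{i\in I}U_{g_i}.
\]
The $O(1)$ cells decompose the tensor space orthogonally, and each belongs to one player. For $v\in U^k$, the tensor $\theta_j(v)$ lies in the cells of order $j$, with components
\[
\omega_c\sqrt n\sum_a\bigotimes_{i\in I}v_a^{g_i},\qquad\omega_c=\beta k^{j-d}\prod_{i\notin I}\sqrt{w_{g_i}} .
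\]
The cells of order two define a normalized similarity matrix on $U$:
\begin{equation}\label{eq:A}
\bA(Y)=\frac1{k\sqrt{n\lambda}}\sum_{c\text{ of order }2}\omega_c(Y_c+Y_c^\top),\qquad
\ip{\theta_2(v),Y}=\frac{nk\sqrt\lambda}2\sum_av_a^\top\bA(Y)v_a .
\end{equation}
Over the order-two cells with a given ordered pair of groups on $I$, the numbers $\omega_c^2$ sum to $k^2\lambda/2$. Hence $\bA(G)$ is a GOE matrix on $U$ with off-diagonal variance $1/n$, and $\bA(\theta_2(s))=k\sqrt\lambda\sum_as_as_a^\top$.

Let $\ell^0(z)=\ip{\theta_{\le r}(s),Y}-\frac12\|\theta_{\le r}(s)\|^2$. The hypothesis $\lambda<\lambda_r$ is used only through $\lambda<1$ and the next lemma, proved in Appendix~\ref{app:trunc}.

\begin{lem}\label{lem:trunc}
For each $m_0>0$ there is $c_0>0$, independent of $M$, such that the following event $\mathcal F$ has $\PP$-probability $1-o(1)$. Every probability measure $\mu$ on $\cZ$ with $\|\E_\mu s\|\ge m_0$ satisfies
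\[
\E_\mu\ell^0-\KL(\mu\|\unif)\le-c_0n .
\]
\end{lem}

\subsection{Regular Boards}
We extend the protocol, without changing its output, by letting the players announce more. All cells of order at most $r$ are posted at the start.

At any time, the board describes the input $Y_t$ of player $t$ by a subspace $\cL_t$, the value $h_t=P_{\cL_t}Y_t$, and a Borel set $\cA_t\ni Y_t$. Let $\gamma_t$ be the Gaussian law on her space with mean $h_t$ and covariance $\Id-P_{\cL_t}$, and let $\nu_t=\gamma_t(\,\cdot\mid\cA_t)$. Each announcement depends only on the board and one input. So the law of $Y$ given the board, under $\QQ$, is $\nu=\bigotimes_t\nu_t$. We write $\gamma,\cA,\cL,h$ for the corresponding products and sums.

A \emph{slice} of a cell is the subspace obtained by fixing the factor in one mode $i\in I$ to be a given vector. A \emph{probe} is a subspace of one player's space, of one of two kinds:
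\begin{itemize}
\item a \emph{short} probe is a line, and has price $\delta n$;
\item a \emph{long} probe is a sum of at most $1/\delta$ slices of cells of order $r+1$, and has price $\delta n^r$.
\end{itemize}
The vectors that define probes are taken from fixed countable dense sets. Player $t$ is \emph{regular} if
\begin{equation}\label{eq:reg}
\nu_t(E)\le e^{{\rm price}(\cK)}\gamma_t(E)\quad\text{for each of her probes $\cK$ and each event $E$ determined by }P_\cK Y .
\end{equation}

\begin{lem}\label{lem:reg}
The protocol can be extended so that all players are regular at each time $\tau\le B$, where $\tau$ counts the original bits. The space $\cL$ is the sum of the cells of order at most $r$ and of some announced probes. Except with $\QQ$-probability $e^{-B}$, at all times
\begin{equation}\label{eq:cost}
\log\frac1{\gamma(\cA)}+(\text{total price of the announced probes})\le9B .
\end{equation}
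\end{lem}

The proof is in Appendix~\ref{app:reg}. Under \eqref{eq:cost} there are $o(n^r)$ short probes. The vectors defining the announced slices in mode $i$ of a cell $c$ of order $r+1$ span a space of dimension at most $9\delta n$. Let $P_{c,i}$ be the projection onto this space. Put $P_{c,i}=P_{U_{g_i}}$ for cells of lower order and $P_{c,i}=0$ for cells of higher order.

Let $\Pi\preceq P_\cL$ be the projection onto the sum of the initially posted cells and the long probes. On each cell of positive order,
\begin{equation}\label{eq:Pi}
\Id-\Pi=\textstyle\bigotimes_{i\in I}(\Id-P_{c,i}).
\end{equation}
For a cell of order two, call its modes $1,2$ and their groups $g,g'$. Define
\[
\bJ=\frac1{k^2\lambda}\sum_{c\text{ of order }2}\omega_c^2\,(w_{g'}P_{c,1}+w_gP_{c,2}).
\]
Then $0\preceq\bJ\preceq\Id$ on $U$, and $\bJ=\Id$ when $r\ge2$.

Finally, let
\[
\ell(z)=\log\E_\nu\exp\big(\ip{\theta_{>r}(s),Y}-\tfrac12\|\theta_{>r}(s)\|^2\big)=\textstyle\sum_t\ell_t(z),
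\]
where $\ell_t$ is the contribution of $\nu_t$. On the pair ($z$, board) we have $d\PP^0/d\QQ=e^{\ell^0}$ and $d\PP/d\PP^0=e^{\ell}$. Under $\PP^0$, the law of $Y$ given $z$ and the board is again $\nu$.

\subsection{Concentration Bounds}
Since $\lambda<1$, we can choose $\rho\in(1,\lambda^{-1/2})$ with $\sqrt\lambda/\rho-\lambda\le1/(2k)$. Put
\[
\eta=\tfrac14\min\big\{(1-\rho\sqrt\lambda)(1-\sqrt\lambda/\rho),\ 1/k\big\}.
\]
Let $\varsigma>0$ be small in terms of $(k,\lambda,\rho,\eta)$, and let $\zeta=\rho+1/\rho+\varsigma^{1/4}$.

For $m\in U^k$ with $\|m\|\le1$, write $y=s(z)-m$ and expand
\begin{equation}\label{eq:expand}
\theta(s)=\theta(m)+\Lambda+\xi_1+\xi_2,\qquad\xi:=\Pi\xi_1+\xi_2 .
\end{equation}
Here $\Lambda$ collects the monomials with exactly one factor $y$. Among the monomials with at least two factors $y$, those with at most one factor $m$ form $\xi_1$, and the rest form $\xi_2$.

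Fix a finite family of triples $(p,m,\Pi)$ as follows. The product measure $p$ on $[k]^n$ has marginals proportional to integers in $[0,n]$. The point $m$ lies in a $1/n$-net of the unit ball. The projection $\Pi$ has the form \eqref{eq:Pi}, where the $P_{c,i}$ of order $r+1$ lie in an operator-norm $\delta$-net of the projections of rank at most $9\delta n$. By volume comparison, the logarithm of the number of triples is
\[
O\big(n\log n+\delta n^2\log(1/\delta)\big)\le\delta^{2/3}n^2 .
\]
Put $K=\lceil\sqrt\delta\,n\rceil$. Let $\cG$ be the set of tensors $Y$ with the following properties.
\begin{itemize}
\item[(G1)] $\|Y\|_{\rm inj}\le C_0\sqrt n$. Moreover, for every cell $c$ and every tensor $Z$ on a possibly empty set $J\subseteq I$ of its modes,
\[
\|Y_c(Z)\|\le\Big(\prod_{i\in I\setminus J}\dim U_{g_i}\Big)^{1/2}\|Z\|+C_0\sqrt n\,\|Z\|_* .
\]
\item[(G2)] $v^\top\bA(Y)v+\rho\|v_S\|^2\le\zeta\|v\|^2$ for all $v\in U$ and all $S\subseteq[n]$ with $|S|\le\varsigma n$.
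\item[(G3)] For each triple, with $z^1,\dots,z^K$ i.i.d.\ from $p$ and $\Xi=\sum_{i=1}^K\xi(z^i)$,
\[
\log\E\exp\big(\ip{\Xi,Y}-\tfrac12\|\Xi\|^2\big)\le2\delta^{2/3}n^2 .
\]
\end{itemize}
The set $\cG$ is compact and convex. Call a board \emph{typical} if \eqref{eq:cost} holds and $\nu(\cG)\ge1/2$. The next two lemmas are proved in Appendix~\ref{app:tech}.

\begin{lem}\label{lem:good}
There is $c_1>0$, independent of $M$, such that at each time
\[
\PP^0\{z\in\cZ,\ \text{the board is not typical}\}=O(e^{-c_1n}).
\]
\end{lem}

For a typical board put $H=\E_\nu[Y\mid\cG]$. By convexity, $H\in\cG$. Regularity for short probes, extended to all directions by Fatou's lemma, gives
\begin{equation}\label{eq:mgf}
\log\E_\nu e^{\ip{X,Y}}\le\ip{X,h}+\tfrac12\|X\|^2-\tfrac12\|\Pi X\|^2+M\delta n\qquad\text{for every tensor }X .
\end{equation}
Take $X=H-h$, restrict the expectation to $\cG$, and apply Jensen's inequality. This gives $\|H-h\|^2\le2(M\delta n+\log2)=o(n)$. Therefore \eqref{eq:mgf} yields, for every $z$,
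\begin{equation}\label{eq:lik}
\ell^0(z)+\ell(z)\le\ip{\theta(s),H}-\tfrac12\|\Pi\theta(s)\|^2+o(n),\qquad\ell(z)\le\ip{\theta_{>r}(s),H}+o(n).
\end{equation}

Let $\mu$ be a probability measure on $\cZ$, let $m=\E_\mu s$, and let $\bar\mu$ be the product of its marginals $\mu_i$. Call $\mu$ \emph{$\kappa$-pure} if
\[
\E_\mu e^{\ip{v,y}}\le e^{\|v\|^2/(4\kappa n)}\qquad\text{for all }v\in(\R^n)^k .
\]

\begin{lem}\label{lem:three}
Fix $\kappa>0$. The following hold for large $n$, every typical board and every $\kappa$-pure $\mu$.
\begin{enumerate}
\item[(a)] $\E_\mu\ip{\theta_{>r}(y),H}=o(n)$ and $\E_\mu\ip{\xi_1,(\Id-\Pi)H}=o(n)$.
\item[(b)] $\KL(\mu\|\bar\mu)\ge\E_\mu\ip{\xi,H}-\frac12\E_\mu\|\xi\|^2-o(n)$.
\item[(c)] $v^\top\bA(H)v\le\rho\|v_{S^c}\|^2+\rho^{-1}v^\top\bJ v+\eta\|v\|^2$ for all $v\in U$ and $|S|\le\varsigma n$.
\end{enumerate}
\end{lem}

\subsection{The Free-Energy Barrier}
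Define $F(\mu)=\E_\mu(\ell^0+\ell)-\KL(\mu\|\unif)$.

\begin{lem}\label{lem:barrier}
There is $m_1>0$, independent of $M$ and $\kappa$, such that for every typical board and every $\kappa$-pure $\mu$ with $\|m\|\le m_1$,
\[
\E_\mu\ell\le Cn\|m\|+o(n),\qquad F(\mu)\le-\tfrac\eta2\,n\|m\|^2+o(n).
\]
\end{lem}

\begin{proof}
We have $\|\theta_{>r}(s)-\theta_{>r}(y)\|_*\le C\sqrt n\|m\|$. The first claim thus follows from \eqref{eq:lik}, (G1) and Lemma~\ref{lem:three}(a). For the second, \eqref{eq:lik} gives
\[
F(\mu)\le\underbrace{\E_\mu\ip{\theta(s),H}}_{\rm(Q1)}-\underbrace{\tfrac12\E_\mu\|\Pi\theta(s)\|^2}_{\rm(Q2)}-\underbrace{\KL(\mu\|\unif)}_{\rm(Q3)}+o(n).
\]

\emph{1) Upper bound on (Q1).} We have $\E_\mu\Lambda=0$. By (G1), the terms of order at least three in $\ip{\theta(m),H}$ contribute at most $Cn\|m\|^3$. So \eqref{eq:A}, \eqref{eq:expand} and Lemma~\ref{lem:three}(a) give
\begin{equation}\label{eq:Q1}
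{\rm(Q1)}\le\frac{nk\sqrt\lambda}2\sum_am_a^\top\bA(H)m_a+\E_\mu\ip{\xi,H}+Cn\|m\|^3+o(n).
\end{equation}

\emph{2) Lower bound on (Q2).} Take two monomials in the same cell whose factors $y$ occupy different sets of modes. By \eqref{eq:Pi}, their inner product factors over the modes, with or without $\Id-\Pi$ inserted. In some mode a factor $y$ meets a deterministic vector. By purity, the expected inner product is then $O(\sqrt n)$. Since $\|\xi_2\|^2\le Cn\|m\|^4$, it follows that
\[
\E_\mu\|\Pi\theta(s)\|^2\ge\E_\mu\|\Pi\Lambda\|^2+\E_\mu\|\Pi\xi_1\|^2-o(n)\ge\E_\mu\|\Pi\Lambda\|^2+\E_\mu\|\xi\|^2-Cn\|m\|^4-o(n).
\]
In a cell of order two, $\Lambda_c=\omega_c\sqrt n\sum_a(m_a^g\otimes y_a^{g'}+y_a^g\otimes m_a^{g'})$. The two halves are nearly orthogonal in the same sense. Because $\mu$ is supported on $\cZ$,
\[
\E_\mu\ip{y_a^{g'},y_b^{g'}}=w_{g'}\Big(\frac{\mathbf 1\{a=b\}}k-\frac1{k^2}\Big)-\ip{m_a^{g'},m_b^{g'}}+o(1).
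\]
Using $\Pi\succeq P_{c,1}\otimes\Id$ and $\sum_am_a=0$, we obtain
\[
\E_\mu\Big\|\Pi\sum_am_a^g\otimes y_a^{g'}\Big\|^2\ge\frac{w_{g'}}k\sum_a\|P_{c,1}m_a\|^2-\|m^g\|^2\|m^{g'}\|^2-o(1).
\]
The other half is symmetric. Summing over the cells of order two gives
\begin{equation}\label{eq:Q2}
{\rm(Q2)}\ge\frac{nk\lambda}2\sum_am_a^\top\bJ m_a+\tfrac12\E_\mu\|\xi\|^2-Cn\|m\|^4-o(n).
\end{equation}

\emph{3) Lower bound on (Q3).} We have ${\rm(Q3)}=\KL(\mu\|\bar\mu)+\sum_i\KL(\mu_i\|\unif)$. Let $b_i=\mu_i-\mathbf 1/k\in\R^k$. The array $(b_i(a)/\sqrt n)$ equals $\E_\mu x$, which is within $o(1)$ of $m$. So $S=\{i:\|b_i\|>\eta/k\}$ has at most $\varsigma n$ elements if $m_1$ is small.

For $i\notin S$, Taylor's formula gives $\KL(\mu_i\|\unif)\ge\frac k2(1-\eta)\|b_i\|^2$. For $i\in S$, Pinsker's inequality gives the lower bound $\frac12\|b_i\|^2$. With Lemma~\ref{lem:three}(b),
\begin{equation}\label{eq:Q3}
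{\rm(Q3)}\ge\E_\mu\ip{\xi,H}-\tfrac12\E_\mu\|\xi\|^2+\frac{nk}2\Big[(1-\eta)\|m_{S^c}\|^2+\frac1k\|m_S\|^2\Big]-o(n).
\end{equation}

When we combine \eqref{eq:Q1}--\eqref{eq:Q3}, all terms involving $\xi$ cancel. Apply Lemma~\ref{lem:three}(c) to each $m_a$, and use $\bJ\preceq\Id$ and $\sqrt\lambda/\rho>\lambda$:
\[
F(\mu)\le\frac{nk}2\Big[\Big(\rho\sqrt\lambda+\frac{\sqrt\lambda}\rho-\lambda-1+2\eta\Big)\|m_{S^c}\|^2+\Big(\frac{\sqrt\lambda}\rho-\lambda+\eta-\frac1k\Big)\|m_S\|^2\Big]+Cn\|m\|^3+o(n).
\]
Both coefficients are at most $-\eta$ by the choice of $\rho$ and $\eta$. For small $m_1$ the cubic term is absorbed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comm}}
Put $m_0=\min\{m_1,\alpha/2\}$, take $c_0$ from Lemma~\ref{lem:trunc}, and let $\varepsilon=\min\{c_0,c_1\}/4$. None of these depends on $M$. The entries of $\theta_{>r}(s)$ are at most $Cn^{(1-d)/2}$ in absolute value, and a player holds at most $d\lceil n/M\rceil n^{d-1}$ entries. Choose $M$ so that each player's part of $\theta_{>r}(s)$ has squared norm at most $\varepsilon n/4$.

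\emph{1) The ratio avoids an interval.} Fix a time and a typical board on which $\mathcal F$ holds. Let
\[
\mathcal D=\{z\in\cZ:\varepsilon n\le\ell(z)\le2\varepsilon n\},\qquad Z_{\mathcal D}=k^{-n}\sum_{z\in\mathcal D}e^{\ell^0(z)+\ell(z)} .
\]
Suppose $\mathcal D\ne\emptyset$. Let $\mu$ maximize $F(\mu)+\kappa n\|\E_\mu s\|^2$ among probability measures on $\mathcal D$, and let $m=\E_\mu s$. By \eqref{eq:gibbs}, $\log Z_{\mathcal D}\le F(\mu)+\kappa n$.

We claim that $\mu$ is $\kappa$-pure. For $\mu'$ on $\mathcal D$ with mean $m'$, set $\tilde F(\mu')=F(\mu')+2\kappa n\ip{m,m'}$. Maximality says that
\[
\tilde F(\mu)-\tilde F(\mu')\ge\kappa n\|m'-m\|^2 .
\]
In particular $\mu$ is the Gibbs measure maximizing $\tilde F$, so the left side equals $\KL(\mu'\|\mu)$. Purity now follows from \eqref{eq:gibbs}.

If $\|m\|\ge m_0$, then $\mathcal F$ gives $F(\mu)\le-c_0n+2\varepsilon n\le-c_0n/2$. Otherwise Lemma~\ref{lem:barrier} applies. Since $\E_\mu\ell\ge\varepsilon n$, it gives $\|m\|\ge\varepsilon/(2C)$, and hence $F(\mu)\le-\eta\varepsilon^2n/(8C^2)+o(n)$. For a small enough constant $\kappa$, both cases give $Z_{\mathcal D}\le e^{-\kappa n}$.

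We change measure to $\QQ$ on typical boards and to $\PP^0$ on the others. By Lemma~\ref{lem:good},
\begin{equation}\label{eq:avoid}
\PP\{\mathcal F,\ z\in\mathcal D\}\le e^{-\kappa n}+e^{2\varepsilon n}\,O(e^{-c_1n})=e^{-\Omega(n)} .
\end{equation}

\emph{2) The ratio cannot jump over the interval.} Given $z$, the quantity $e^{\ell_t}$ is the density of the board under $\PP$ relative to the model in which player $t$'s part of $\theta_{>r}$ is removed. Therefore $\E_\PP e^{-\ell_t}\le1$, and Jensen's inequality gives $\E_\PP e^{\ell_t}\le e^{\varepsilon n/4}$. So $|\ell_t|\le\varepsilon n/2$ except with probability $2e^{-\varepsilon n/4}$.

There are polynomially many times, so we may take a union bound here and in \eqref{eq:avoid}. Initially $\ell=0$. Between consecutive times only one $\ell_t$ changes, so $\ell$ moves by at most $\varepsilon n$. It follows that the final value satisfies $\ell<\varepsilon n$ with $\PP$-probability $1-o(1)$.

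\emph{3) The output is uninformative.} For $\pi\in\mathcal S_k$, define the unit vector $v^\pi$ by $v^\pi_a=\mathbf 1_{\{i:\pi(\hat z_i)=a\}}/\sqrt n$. Then $\adv(\hat z)=\max_\pi\ip{x(z),v^\pi}$. So $z\in\cZ$ and $\adv(\hat z)\ge\alpha$ imply $\ip{s,v^\pi}\ge m_0$ for some $\pi$.

Every measure on $\{z\in\cZ:\ip{s,v^\pi}\ge m_0\}$ has $\|m\|\ge m_0$. On $\mathcal F$, the sum of $k^{-n}e^{\ell^0}$ over this set is thus at most $e^{-c_0n}$, by \eqref{eq:gibbs}. Changing measure to $\QQ$ gives
\[
\PP\{\mathcal F,\ z\in\cZ,\ \ell<\varepsilon n,\ \adv(\hat z)\ge\alpha\}\le k!\,e^{\varepsilon n-c_0n}\to0 .
\]
This proves Theorem~\ref{thm:comm}.\hfill$\square$

\section{Conclusion}
We determined how the weak recovery threshold of the Gaussian hypergraph block model depends on memory. Between consecutive powers of $n$ the threshold is constant, and a truncation of the likelihood attains it. In particular, the similarity matrix has the best threshold among all summaries of subcubic size. Our results assume fixed $k$ and a fixed edge order. Growing $k$, random edge order, sparse hypergraphs and the exact constant for Bernoulli weights are not settled here.

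\appendices
\section{Proofs of Lemma~\ref{lem:trunc} and Theorem~\ref{thm:loc}}\label{app:trunc}
For $r=1$ we have $\ell^0=0$, and Pinsker's inequality gives $\KL(\mu\|\unif)\ge\frac n2\|\E_\mu s\|^2$. This proves Lemma~\ref{lem:trunc} in that case. Assume now that $r\ge2$.

\subsection{The truncated model}
Let $\psi(z)$ be $\theta_{\le r}(x(z))$ with all entries having a repeated index set to zero. Let $\cN$ be the space of tensors that vanish on such entries and equal $\sum_{I\subseteq e,|I|=r}f(I)$ on each ordering of $e$, for some function $f$. Then $\psi(z)\in\cN$, observing $\bA^{(r)}$ is equivalent to observing $P_\cN Y$, and $L_r(z)=\ip{\psi(z),Y}-\frac12\|\psi(z)\|^2$.

For a unit tensor $X\in\cN$, the form $\ip{X,\theta_j(x)}$ is a sum of $k$ multilinear forms in independent centered coordinates of size at most $n^{-1/2}$. Its second moment is at most $Cn^{1-j}$. Since $\dim\cN\le n^r$, we get $\E\|P_\cN\theta(x)-\psi\|^2=O(1)$. So the law of $(z^*,P_\cN Y)$ is contiguous to its law in the model $Y=\psi(z^*)+G$, in which we now work.

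The posterior is $\mu_Y(z)=k^{-n}e^{L_r(z)}/Z(Y)$. Put $D(\lambda)=\E\log Z(Y)$. This is the divergence of the law of $Y$ from pure noise, so it is nonnegative and nondecreasing in $\lambda$.

For $z,z'\in\cZ$, let $(1+t_{ab})/k^2$ be the fraction of nodes with $(z_i,z_i')=(a,b)$. Direct expansion gives
\begin{equation}\label{eq:overlap}
\ip{\psi(z),\psi(z')}=\frac{n\lambda}{d(d-1)k^2}\sum_{a,b}f_r(t_{ab})+o(n).
\end{equation}

\emph{Claim 1. If a sample $z'$ from $\mu_Y$ does not achieve weak recovery, then $D(\lambda)=o(n)$.}

Both $z^*$ and $z'$ are uniform, so they lie in $\cZ$ with high probability. The rows and columns of $(t_{ab})$ then sum to $o(1)$. Averaging over the permutations that match $b$ to $a$ shows that $t_{ab}\le k(k-1)\adv(z')+o(1)$. So all $t_{ab}\to0$ in probability. The I-MMSE identity \cite{GSV} states that
\[
D(\lambda)=\frac12\int_0^1\E\big\|\E[\psi\mid\sqrt t\,\psi+G]\big\|^2dt .
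\]
The integrand is nondecreasing. Hence $D(\lambda)\le\frac12\E\ip{\psi(z^*),\psi(z')}$, which is $o(n)$ by \eqref{eq:overlap}.

\emph{Claim 2. Suppose that $D(\lambda')=o(n)$ for some $\lambda'>\lambda$, and let $m_0>0$. There is $c>0$, independent of $M$, such that with high probability $\log Z(Y)\le o(n)$ and $\KL(\mu\|\mu_Y)\ge cn$ for all $\mu$ on $\cZ$ with $\|\E_\mu s\|\ge m_0$.}

Write $\lambda'=(1+\epsilon)^2\lambda$ and consider
\[
X=\log Z(Y+\epsilon\psi(z^*))-\log Z(Y)=\log\E_{z'\sim\mu_Y}e^{\epsilon\ip{\psi(z^*),\psi(z')}} .
\]
Since $\E Z(G)=1$, \eqref{eq:gibbs} gives $\E X\le D(\lambda')=o(n)$. Both $X$ and $\log Z(Y)$ are $O(\sqrt n)$-Lipschitz in $G$, and they change by $O(1)$ when one label of $z^*$ changes. By Gaussian concentration and the bounded differences inequality, their deviations of order $n$ have exponentially small probability. This proves the assertion about $\log Z(Y)$.

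For $q>0$, let $E_q=\{(z,z'):\ip{\psi(z),\psi(z')}\ge qn\}$. Markov's inequality now gives $\Pr\{(z^*,z')\in E_q\}=e^{-\Omega(n)}$. Given $Y$, the pair $(z^*,z')$ has law $\mu_Y^{\otimes2}$. So $\mu_Y^{\otimes2}(E_q)\le e^{-c'n}$ with high probability, where $c'=c'(q)>0$ does not involve $M$.

On $\cZ$ we have $\|\psi-\theta_{\le r}(s)\|=O(n^{1/4})$. Also $\E_\mu\sum_as_as_a^\top\succeq\sum_am_am_a^\top$. Therefore
\[
\E_{\mu^{\otimes2}}\ip{\psi(z),\psi(z')}=\|\E_\mu\psi\|^2\ge\|\E_\mu\theta_2(s)\|^2-o(n)\ge\tfrac\lambda2m_0^4n-o(n).
\]
Take $q=\lambda m_0^4/5$. As $\|\psi\|^2\le Cn$, we get $\mu^{\otimes2}(E_q)\ge q/C$. The second part of \eqref{eq:gibbs} proves the claim.

\subsection{Consequences}
Let $\lambda<\lambda_r$. By Claim 1 at some $\lambda'\in(\lambda,\lambda_r)$, Claim 2 applies. Its conclusion depends only on $P_\cN Y$, so by contiguity it also holds under $\PP$. We have
\[
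\E_\mu L_r-\KL(\mu\|\unif)=\log Z(Y)-\KL(\mu\|\mu_Y).
\]
A union bound over $\cZ$ gives $\max_\cZ|L_r-\ell^0|=O(n^{3/4})$ with high probability. This proves Lemma~\ref{lem:trunc}.

Under the hypothesis of Claim 2, each set $\{z\in\cZ:\ip{s,v}\ge m_0\}$ with $\|v\|=1$ has posterior mass at most $e^{-cn}$. So no function of $\bA^{(r)}$ achieves weak recovery at $\lambda$. Altogether,
\begin{equation}\label{eq:D}
\lambda<\lambda_r\ \Longrightarrow\ D(\lambda)=o(n)\ \Longrightarrow\ \lambda\le\lambda_r .
\end{equation}

We turn to Theorem~\ref{thm:loc}. Keeping only $z=z^*$ in $Z(Y)$ gives $D\ge\frac12\E\|\psi\|^2-n\log k$. Evaluate $\|\psi\|^2$ from \eqref{eq:overlap}, with $t_{aa}=k-1$ and $t_{ab}=-1$ for $a\ne b$. Then \eqref{eq:D} gives $\lambda_r\le\bar\lambda_r$.

For the lower bound, let $\chi(t)=(1+t)\log(1+t)-t$. By convexity of the divergence, restricting the prior to $\cZ$ costs $o(n)$. The second moment bound and the method of types then give
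\[
D\le\log\E_{z,z'\in\cZ}\,e^{\ip{\psi(z),\psi(z')}}+o(n)\le n\max_{-1\le t\le k-1}\Big[\frac{\lambda f_r(t)}{d(d-1)}-\chi(t)\Big]+o(n).
\]
On this interval, $f_r(t)/t^2$ is largest at $t=k-1$, and $\chi(t)/t^2=\int_0^1\frac{1-v}{1+vt}\,dv$ is smallest there. So the maximum is zero if $\lambda\le d(d-1)\chi(k-1)/f_r(k-1)$. Now apply \eqref{eq:D}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
Initially all players are regular, and an announcement changes only the speaker's state. After each original bit, the speaker repeats the following \emph{cleaning step}. We omit her index.

For each probe $\cK$, fix a countable algebra generating the events determined by $P_\cK Y$. List all resulting pairs as $(\cK_i,E_i)_{i\ge1}$, with each pair appearing infinitely often. Let $p_i$ be the price of $\cK_i$. Start from $\cA^0=\cA$. At stage $i$, set $\mathcal B^i=\cA^{i-1}\cap E_i$ if
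\begin{equation}\label{eq:split}
\gamma(\cA^{i-1}\cap E_i)>e^{p_i}\gamma(\cA^{i-1})\gamma(E_i),
\end{equation}
and $\mathcal B^i=\emptyset$ otherwise. Put $\cA^i=\cA^{i-1}\setminus\mathcal B^i$ and $\cA^\infty=\bigcap_i\cA^i$. The construction uses countably many comparisons, so it is measurable in the board.

The speaker announces which part contains her input. If it is $\mathcal B^i$, she also announces $P_{\cK_i}Y$, adds $\cK_i$ to $\cL$, and cleans again. If it is $\cA^\infty$, she stops.

When she stops she is almost surely regular. Indeed, suppose that $\cA^\infty$ violates \eqref{eq:reg} for a listed pair $(\cK,E)$. Then \eqref{eq:split} holds at a late occurrence of this pair. Hence $\cA^\infty\cap E=\emptyset$, a contradiction. The monotone class theorem extends \eqref{eq:reg} from the algebra to all events.

Let $V=1/\gamma(\cA)$, and let $V'$ be its value after the step. On $\mathcal B^i$ we have $V'=1/\gamma(\mathcal B^i\mid P_{\cK_i}Y)$. This conditional probability vanishes outside $E_i$. So, under $\QQ$,
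\[
\E[V'\mid\mathcal B^i]\le\frac{\gamma(E_i)}{\gamma(\mathcal B^i)}\le\frac{e^{-p_i}}{\gamma(\cA^{i-1})} .
\]
Let $p$ be the price paid in the step, which is zero if she stops. By Jensen's inequality,
\[
\E\sqrt{V'e^p}\le\frac1{\gamma(\cA)}\Big(\sum_i\frac{\gamma(\mathcal B^i)}{\sqrt{\gamma(\cA^{i-1})}}+\sqrt{\gamma(\cA^\infty)}\Big)\le\frac1{\gamma(\cA)}\int_0^{\gamma(\cA)}\frac{dt}{\sqrt t}=2\sqrt V .
\]
For an original bit, $\E\sqrt{V'}\le\sqrt{2V}$. Therefore
\[
\Big(\prod_tV_t\Big)^{1/2}\,e^{(\text{total price})/2}\;2^{-\#\text{cleaning steps}}\;2^{-\#\text{bits}/2}
\]
is a nonnegative supermartingale starting at $1$. It is almost surely bounded, and it stays below $e^B$ except with probability $e^{-B}$.

The number of cleaning steps is at most $B$ plus the number of probes. Each price exceeds $4\log2$ for large $n$. So cleaning terminates almost surely, and outside the exceptional event the left side of \eqref{eq:cost} is at most $4(1+\frac32\log2)B\le9B$.\hfill$\square$

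\section{Proof of Technical Lemmas}\label{app:tech}
\subsection{Proof of Lemma~\ref{lem:good}}
By Markov's inequality and Lemma~\ref{lem:reg}, it suffices to show that $\PP^0\{z\in\cZ,\ Y\notin\cG\}=O(e^{-c_1n})$.

\emph{(G1).} A net argument gives $\E\|G\|_{\rm inj}\le C\sqrt n$ in every order up to $d$. The matrix deviation inequality \cite[Thm.~9.1.1]{Ver} states that a standard Gaussian matrix $\mathbf G$ with $N$ rows satisfies
\[
\E\sup_{Z\in\mathcal T}\big|\|\mathbf GZ\|-\sqrt N\|Z\|\big|\le C\,\E\sup_{Z\in\mathcal T}|\ip{\mathbf g,Z}|,
\]
where $\mathbf g$ is a standard Gaussian vector. Apply it to each flattening of $G_c$, with $\mathcal T$ the unit nuclear ball. The right side is at most $C\sqrt n$. All these suprema are $1$-Lipschitz in $G$, and the mean of $Y$ has norm at most $C\sqrt n$. So (G1) fails with probability $O(e^{-n})$ when $C_0$ is large.

\emph{(G2).} Fix $S$. The quadratic form in (G2) is that of $\bA(G)+\mathbf N$, where
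\[
0\preceq\mathbf N\preceq\rho P_UP_{\R^S}P_U+k\sqrt\lambda\sum_as_as_a^\top .
\]
The two summands have norms at most $\rho$ and $\sqrt\lambda+o(1)$. Since $\|(s_a)_S\|\le\sqrt\varsigma$, passing to the Gram matrix shows that their sum has norm at most $\rho'=\rho+C\sqrt\varsigma$. Its rank is at most $2\varsigma n$.

On the unit sphere, the increments of $v^\top\bA(G)v$ have variance at most that of the increments of $2\ip{\mathbf g,v}/\sqrt n$. The Sudakov--Fernique inequality, which allows a common drift \cite{Vit}, gives
\[
\E\lambda_{\max}(\bA(G)+\mathbf N)\le2\sqrt{2\varsigma}+\max_{0\le t\le1}\big(2\sqrt{1-t}+\rho't\big)+o(1)\le\rho+\frac1\rho+C\sqrt\varsigma .
\]
A further deviation of $\varsigma^{1/4}/2$ has probability at most $e^{-n\sqrt\varsigma/16}$. There are at most $e^{n\varsigma\log(e/\varsigma)}$ sets $S$. For small $\varsigma$, (G2) thus fails with probability at most $e^{-n\sqrt\varsigma/32}$.

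\emph{(G3).} Under $\QQ$, the expectation in (G3) has mean one. By Markov's inequality and a union bound, (G3) fails with $\QQ$-probability at most $e^{-\delta^{2/3}n^2}$. Its $\PP^0$-probability of failure is therefore $e^{-\omega(n)}$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:three}(a)}
Write $\bar H=(\Id-\Pi)H$. We need two auxiliary lemmas.

\begin{lem}\label{lem:small}
Let the board be typical and let $c$ have order $j>r$. Then $\|H_c\|=o(n^{j/2})$. If $j\ge3$, then also $\|\bar H_c(v)\|=o(n^{(j-1)/2})$, uniformly over unit vectors $v$ in any one mode.
\end{lem}
\begin{proof}
Let $\cK$ be either the whole cell or, if $j\ge3$, a slice in mode $i$ along a unit vector $v$ with $P_{c,i}v=0$. Let $N=\dim\cK$. By \eqref{eq:Pi} and $\|H-h\|=o(\sqrt n)$, it suffices to show that $\|P_\cK h\|^2=o(N)$. An arbitrarily small perturbation puts $v$ in the dense set.

In both cases $N\gg n$ and $N=\Omega(n^r)$. By \eqref{eq:Pi}, $\mathrm{tr}(P_\cK\Pi)=o(N)$. The projection $P_\cL-\Pi$ has rank $o(n^r)$. Hence
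\[
\E_\gamma\|P_\cK Y\|^2=\|P_\cK h\|^2+N-o(N).
\]
The law of $P_\cK Y$ under $\nu$ is at most $e^{o(N)}$ times its law under $\gamma$. For a slice with $j=r+1$, this is \eqref{eq:reg}. In the other cases $N=\Omega(n^{r+1})$, and it follows from \eqref{eq:cost}.

By (G1), the event $\|P_\cK Y\|\le(1+o(1))\sqrt N$ has $\nu$-probability at least $1/2$. Its $\gamma$-probability is therefore at least $e^{-o(N)}$. Gaussian concentration forces $\E_\gamma\|P_\cK Y\|^2\le(1+o(1))N$, as required.
\end{proof}

\begin{lem}\label{lem:poly}
Fix $j\ge2$. Let $X$ be a $j$-tensor with modes of dimension at most $n$. Suppose that $\|X\|=o(n^{j/2})$ and that, for every tensor $Z$ on a set $J$ of modes,
\begin{equation}\label{eq:X}
\|X(Z)\|\le n^{(j-|J|)/2}\|Z\|+O(\sqrt n)\|Z\|_* .
\end{equation}
Let $y_1,\dots,y_j$ be arbitrarily dependent random vectors with $\|y_i\|\le2$ and $\log\E e^{\ip{v,y_i}}\le O(\|v\|^2/n)$ for all $v$. Then $\E\ip{X,y_1\otimes\dots\otimes y_j}=o(\sqrt n)$.
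\end{lem}
\begin{proof}
Fix a large $\sigma$. The implied constants in $O(\cdot)$ below do not depend on it. Let $y_i'=y_i+\sigma\mathbf g_i/\sqrt n$, with independent standard Gaussian vectors $\mathbf g_i$. Let $\tilde y$ be a conditionally independent copy of $y$ given $y'$.

The mutual information satisfies $I(y;\tilde y)\le I(y;y')\le2jn/\sigma^2$. Apply \eqref{eq:gibbs} to $(n/\sigma)|\ip{y_i,\tilde y_i}|$, with the product of the marginals as reference measure. This gives $\E|\ip{y_i,\tilde y_i}|=O(1/\sigma)$ for large $n$. Writing $y_J=\bigotimes_{i\in J}y_i$, we deduce that for nonempty $J$,
\begin{equation}\label{eq:cond}
\E\big\|\E[y_J\mid y']\big\|^2=\E\prod_{i\in J}\ip{y_i,\tilde y_i}=O(1/\sigma).
\end{equation}

We show by induction that $\E\|X(y_J)\|^2=o(n^{j-|J|})$ whenever $|J|\le j-2$. The case $J=\emptyset$ is a hypothesis. Let $1\le|J|\le j-1$, and assume the claim for all proper subsets of $J$. Then
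\[
\E\|X(y_J')-X(y_J)\|^2=\sum_{J'\subsetneq J}(\sigma^2/n)^{|J\setminus J'|}\,\E\|X(y_{J'})\|^2=o(n^{j-|J|}).
\]
The conditional mean is the best predictor from $y'$, so
\begin{equation}\label{eq:pred}
\E\big\|X(y_J)-X(\E[y_J\mid y'])\big\|^2=o(n^{j-|J|}).
\end{equation}
The tensor $\E[y_J\mid y']$ has nuclear norm at most $2^j$. If $|J|\le j-2$, then $n=o(n^{j-|J|})$, and \eqref{eq:X}--\eqref{eq:pred} give
\[
\limsup_n\,n^{|J|-j}\,\E\|X(y_J)\|^2=O(1/\sigma).
\]
Letting $\sigma\to\infty$ completes the induction.

Finally, use \eqref{eq:pred} with $J=\{1,\dots,j-1\}$:
\[
\E\ip{X(y_J),y_j}=\E\big\langle X(\E[y_J\mid y']),\,\E[y_j\mid y']\big\rangle+o(\sqrt n).
\]
By \eqref{eq:X} and \eqref{eq:cond}, the first term is $O(\sqrt{n/\sigma})$. Let $\sigma\to\infty$.
\end{proof}

Let $c$ have order $j>r$. By (G1), \eqref{eq:Pi} and Lemma~\ref{lem:small}, both $H_c$ and $\bar H_c$ satisfy the hypotheses of Lemma~\ref{lem:poly}. If $j\ge3$, so does the $(j-1)$-tensor $\bar H_c(m_a^{g_i})$. Purity gives the hypothesis on the vectors $y_a^g$. Since $\bar H$ vanishes on cells of order at most $r$, each expression in part (a) is a sum of $O(1)$ such pairings, with coefficients $O(\sqrt n)$. Hence each is $o(n)$.\hfill$\square$

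\subsection{Proof of Lemma~\ref{lem:three}(b)}
Choose $p$ with $p_i(a)\propto\lceil n\mu_i(a)\rceil$, so that $\bar\mu\le e^kp$. Replace $m$ and $\Pi$ by their nearest net points, and let $\xi'$ be the resulting version of $\xi$. Then $\|\xi-\xi'\|_*=O(\delta\sqrt n)$ for every $z$. By (G1), it suffices to prove (b) for $\xi'$.

Let $\tilde y$ be an independent copy of $y$. Purity gives $\E\ip{y_a,\tilde y_a}^2=O(1/n)$. Each monomial of $\xi_1$ and $\xi_2$ has at least two factors $y$, so its mean has squared norm $O(n)\cdot O(1/n)$. Rounding $m$ changes it by $O(n^{-1/2})$, and a projection does not increase its norm. Hence $\|\E_\mu\xi'\|=O(1)$.

Apply \eqref{eq:gibbs} to $\mu^{\otimes K}$ and use (G3) for $H$:
\[
K\big(\KL(\mu\|\bar\mu)+k\big)\ge K\,\E_\mu\ip{\xi',H}-\frac K2\E_\mu\|\xi'\|^2-\frac{K^2}2\|\E_\mu\xi'\|^2-2\delta^{2/3}n^2 .
\]
After division by $K$, the last two terms are $O(\sqrt\delta\,n)$ and $O(\delta^{1/6}n)$.\hfill$\square$

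\subsection{Proof of Lemma~\ref{lem:three}(c)}
If $r\ge2$, then $\bJ=\Id$ and the claim follows from (G2) for $H$. Let $r=1$ and $\|v\|=1$.

By Lemma~\ref{lem:small}, $\bA(h)$ has squared Frobenius norm $o(n)$. So all but $o(n)$ of its eigenvalues are $o(1)$. Let $\mathcal V\subseteq U$ be spanned by the exceptional eigenvectors, the ranges of the $P_{c,i}$ of order two, the vectors $v^g$, the vector $\bA(h)v$, and $P_U\R^S$. Then $\dim\mathcal V\le2\varsigma n$. Let $R=P_U-P_{\mathcal V}$, and put
\[
\mathbf b=R\bA(Y)v,\qquad\bA'=R\bA(Y)R .
\]

The semicircle law on $[-2,2]$ satisfies $\int(\rho+\rho^{-1}-t)^{-1}\,{\rm sc}(dt)=1/\rho$. Let $f$ be a polynomial approximating this integrand on $[-2,2]$, and let $\phi(t)=2f(t)-(\zeta-t)f(t)^2$. Choose $f$ in terms of $(\rho,\eta)$ and then $\varsigma$ small. The integral of $\phi$ against any centered semicircle law of variance in $[1-3\varsigma,1]$ is then at least $1/\rho-\eta/5$. Define
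\[
\Psi(Y)=v^\top\bA(Y)v+\mathbf b^\top\phi(\bA')\mathbf b .
\]
The vector $f(\bA')\mathbf b$ is orthogonal to $v$ and vanishes on $S$. Applying (G2) to $v+f(\bA')\mathbf b$ gives
\begin{equation}\label{eq:up}
\Psi(Y)\le\zeta-\rho\|v_S\|^2\qquad\text{for }Y\in\cG .
\end{equation}

Next we bound $\Psi$ from below under $\gamma$, where $Y=h+(\Id-\Pi)G-(P_\cL-\Pi)G$. Each statement in this paragraph fails with probability $e^{-\Omega(n)}$. Since $P_\cL-\Pi$ has rank $o(n)$, the last summand changes $\bA(Y)$ by less than any fixed constant in operator norm. Up to such errors,
\[
v^\top\bA(Y)v=v^\top\bA(H)v,\qquad\bA'=R\bA(G)R,\qquad\mathbf b=R\bA((\Id-\Pi)G)v .
\]
The last two are independent, because each $(\Id-P_{c,i})v^{g_i}$ lies in $\mathcal V$. The Gaussian vector $\bA((\Id-\Pi)G)v$ has covariance at most $\frac2n\Id$. By \eqref{eq:A} and \eqref{eq:Pi}, the trace of this covariance is $1-v^\top\bJ v+o(1)$. Hence
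\[
1-v^\top\bJ v-5\varsigma\le\|\mathbf b\|^2\le2 .
\]
The matrix $\bA'$ is GOE on the range of $R$ and has norm at most $3$. By orthogonal invariance, $\mathbf b^\top\phi(\bA')\mathbf b/\|\mathbf b\|^2$ is distributed as a fixed polynomial in the leading entries of its tridiagonal form. These are independent Gaussian and chi variables \cite{DE}, so the ratio concentrates at the semicircle integral of $\phi$. For small $\varsigma$ we conclude that
\begin{equation}\label{eq:low}
\gamma\{\Psi\le\Psi_0\}=e^{-\Omega(n)},\qquad\Psi_0:=v^\top\bA(H)v+\rho^{-1}(1-v^\top\bJ v)-\tfrac34\eta .
\end{equation}

It remains to pass from $\gamma$ to $\nu$. The value $\Psi$ is computed from $O(1)$ adaptive products of $\bA(Y)$ with vectors, hence from $O(1)$ adaptively chosen slices. Round each query vector to the dense set with precision $1/N$, and call the result $\Psi_N$. Split $\{\Psi_N<\Psi_0\}$ according to the list of queries. This gives countably many disjoint events, each determined by one fixed long probe per player. So \eqref{eq:reg} gives
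\[
\nu\{\Psi_N<\Psi_0\}\le e^{M\delta n}\gamma\{\Psi_N<\Psi_0\}.
\]
Since $\Psi_N\to\Psi$ pointwise, Fatou's lemma and \eqref{eq:low} give $\nu\{\Psi<\Psi_0\}\le e^{M\delta n}\gamma\{\Psi\le\Psi_0\}=o(1)$.

As $\nu(\cG)\ge1/2$, some $Y\in\cG$ has $\Psi(Y)\ge\Psi_0$. Together with \eqref{eq:up} and $\varsigma^{1/4}\le\eta/4$, this proves (c).\hfill$\square$

\section{Proofs of Theorem~\ref{thm:main}, Part 1, and Corollary~\ref{cor}}\label{app:ach}
\emph{The case $r\ge2$.} If $\lambda>\lambda_r$, then $D(\lambda)\ne o(n)$ by \eqref{eq:D}. By Claim 1 and contiguity, sampling from $e^{L_r}$ achieves weak recovery.

To use finite precision, clip each weight to $[-n,n]$ and round it to a multiple of $n^{-3d}$. At the end, add to the stored tensor the similarity tensor of independent $N(0,n^{-2d})$ weights. The Gaussian divergence formula shows that, given $z^*$, the result is within total variation $o(1)$ of $\bA^{(r)}$.

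\emph{The case $r=1$.} Take $M=1$, so that $U=\mathbf 1^\perp$. The matrix $\sqrt{(d-2)!/n^{d-1}}\,P_U\bA^{(2)}P_U$ differs from $\bA(Y)$ only through tensor entries with a repeated index. Their mean contributes $O(n^{-1/2})$ in operator norm. Before projection, their noise has diagonal entries of variance $O(1/n)$, and its off-diagonal part has unit-vector quadratic forms of variance $O(n^{-2})$. By a net argument, the difference is $o(1)$ in operator norm with high probability.

Up to $o(1)$, the matrix $\bA(Y)$ is a GOE matrix plus $\sqrt\lambda$ times the projection onto the span of the $s_a$. For $\lambda>1$ its top eigenvalue tends to $\sqrt\lambda+1/\sqrt\lambda>2$ \cite{CDF}. Add a constant multiple of the identity and start from a random vector. After $O(\log n)$ power iterations with $O(\log n)$-bit entries, we obtain a unit vector $v$ whose Rayleigh quotient exceeds $2$ by a constant. Since $\lambda_{\max}(\bA(G))\to2$ and $\sum_ax_a=0$, some $a$ has $\ip{v,x_a}\ge c>0$.

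Let $\bar v_i$ be $\sqrt n\,v_i/L$ clipped to $[-1,1]$, where $L=2/c$. Give node $i$ the label $1$ with probability $(1+\bar v_i)/2$, and a uniform label otherwise. Matching label $1$ with community $a$ gives expected advantage at least $(c-1/L)/(2L)-o(1)$. This estimator depends only on $\bA^{(2)}$, which also shows that $\lambda_2\le1$.

\emph{Corollary~\ref{cor}.} Consider a Gaussian instance with parameter $\Delta$. The indicators $\mathbf 1\{W_e+\Delta k^{1-d}>0\}$ form a Bernoulli instance with $q_n=\frac12$ and $p_n-q_n=(1+o(1))\Delta/\sqrt{2\pi}$. This multiplies $\lambda$ by $2/\pi+o(1)$, and adding noise first reaches any smaller value. Both operations act on one weight at a time. So the first claim follows from Theorem~\ref{thm:main}.

For the second claim, standardize the weights and maximize $\Delta\sum_eW_eT_e^{(r)}(z)$ over $z\in\cZ$. The mean of the objective is $\ip{\psi(z),\psi(z^*)}+o(n)$. With high probability its noise at $z^*$ is $o(n)$. By Hoeffding's inequality and a union bound, its noise at every $z$ is at most $(1+o(1))\|\psi\|\sqrt{2n\log k}$. If $\lambda>\bar\lambda_r$, then $\|\psi\|^2$ exceeds $2n\log k$ by $\Omega(n)$. The maximizer therefore has $\ip{\psi(\hat z),\psi(z^*)}=\Omega(n)$. By \eqref{eq:overlap}, some $t_{ab}$ is bounded below by a positive constant, and so is the advantage.\hfill$\square$

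\end{document}
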